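# Variable Selection in Mixture of Regression Models Without the Number of Components

Claude

*Autonomous unpublished manuscript*

Khalili and Chen (2007) select variables in a finite mixture of regressions with a penalty weighted by the mixing proportions. Their theory requires the number of components. We ask what this penalty selects when that number is overstated or left unrestricted, and show that it recovers the share of the population following each submodel. We assume normal errors of known variance, no intercept, bounded continuous covariates satisfying two nondegeneracy conditions, coefficient vectors in an $L_1$ ball, and a bounded number of relevant covariates among $P$ candidates. With the order unrestricted, the SCAD and HARD criteria are concave in the mixing distribution. Their maximizers estimate the shares consistently for every fixed mixing distribution, discrete or not, when the tuning parameter satisfies $n^{1/6}(\log 2P)^{1/3}\ll\gamma\ll n^{1/2}$. For mixtures of bounded order whose nonzero coefficients are bounded away from 0, the error is $O_p\{\gamma^2/n+n(\log 2P)^2/\gamma^6\}$, with no separation of the components and no lower bound on their proportions. For independent uniform covariates, $P\ge n$, and $\log P=o(n)$, both the range and the rate are sharp. The choice $\gamma\asymp(n\log 2P)^{1/4}$ attains the minimax rate $\{(\log 2P)/n\}^{1/2}$ over these finite mixtures.

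KEY WORDS: Minimax rate; Mixture model; Nonparametric maximum likelihood; Null proportion; Penalty method; SCAD.

## 1. INTRODUCTION

In a finite mixture of regression (FMR) model, a covariate may matter in one subpopulation and not in another. Khalili and Chen (2007) proposed to find these patterns by penalized likelihood, with the penalty on each component multiplied by its mixing proportion. They proved selection consistency when the order $K$ is known or consistently estimated. Städler, Bühlmann, and van de Geer (2010) and Khalili and Lin (2013) allowed the number of covariates to grow, again with a given order.

The order is often the least accessible part of the model. Components may be rare or nearly coincident, and the coefficients may even vary continuously over the population. The closest work on this difficulty is that of Khalili, Liu, Nguyen, and Ho (2026). They observed in simulations that an unweighted sparsity penalty leaves spurious components in an overspecified fit, and added a second penalty that keeps the fitted proportions away from 0. For a fixed number of covariates, a fixed finite mixture, and a fixed upper bound on the order, they proved that each fitted component inherits the zero coefficients of a true one.

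We start from a feature of the original weighted penalty. It is an integral with respect to the mixing distribution, so it remains meaningful when $K$ is deleted from the problem. What does it select then? Fitted components can no longer be matched with true ones. However, we can still ask what share of the population follows each submodel, and in particular what share is affected by each covariate.

In this article we show that the penalty, unchanged except for its tuning, estimates these shares. We work with normal errors of known variance, no intercept, bounded nondegenerate covariates, bounded coefficient vectors, and a bounded number of relevant covariates. In this setting the estimator is consistent for every fixed mixing distribution, even with nearly exponentially many candidate covariates. For finite mixtures with nonzero coefficients bounded away from 0, it attains the minimax rate, which is $n^{-1/2}$ up to a logarithm of the dimension, however close or rare the components are. By contrast, the parameters of a univariate mixture of order $K$ cannot be estimated uniformly faster than $n^{-1/(4K-2)}$ (Heinrich and Kahn 2018). The proper tuning is unusual. With independent uniform covariates, $P\ge n$, and unrestricted order, the customary logarithmic tuning is inconsistent, and consistency begins at $n^{1/6}(\log P)^{1/3}$.

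Several lines of work are related. The unpenalized nonparametric maximum likelihood estimator was studied by Lindsay (1983) and, for regression, by Jiang and Guntuboyina (2021). Its adaptation to finite mixtures without covariates was studied by Zhang and Volgushev (2026) and Han, Shen, and Wu (2026). Hermann and Holzmann (2021) select the nonzero means and variances of random coefficients. In the normal means model, the share of zero effects is the null proportion (Jin and Cai 2007; Carpentier and Verzelen 2019), and Stephens (2017) penalizes a mixture likelihood in its favor. Our argument uses the one-sided nature of such functionals (Donoho 1988), the polynomial majorants behind the Markov–Stieltjes inequalities, and moment comparison by Hermite interpolation (Wu and Yang 2020). We know of no earlier rates for the distribution of submodels in a mixture of regressions.

Section 2 defines the model and the shares, and Section 3 defines the estimator. Section 4 gives its rates and the minimax bounds. Section 5 shows that the conditions on the tuning parameter are needed, and Section 6 concludes. The regularity conditions and all proofs are in the Appendix.

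## 2. MIXTURE OF REGRESSION MODELS AND SUBMODEL SHARES

Let $\phi$ be the standard normal density, let $x\in[-1,1]^P$, and let $\Theta=\{\beta\in\mathbb R^P:\|\beta\|_1\le B\}$ for a fixed $B\ge1$. For a distribution $G$ on $\Theta$, put

$$f_G(y\mid x)=\int f_\beta(y\mid x)\,dG(\beta),\qquad f_\beta(y\mid x)=\phi(y-x^\tau\beta).$$

We observe a random sample $(x_i,y_i)$, $i=1,\dots,n$, with conditional density $f_{G_0}$. Let $\mathcal G_K$ be the set of distributions on $\Theta$ with at most $K$ support points, and let $\mathcal G_\infty$ be the set of all distributions on $\Theta$. Covariate $j$ is *relevant* if $G_0(\beta_j\ne0)>0$.

**Definition 1.** The *submodel* of $\beta$ is the set $\{j:\beta_j\ne0\}$. The *share* $w_G(A)$ of a set $A\subset\{1,\dots,P\}$ is the probability under $G$ that the submodel equals $A$.

For a finite mixture, $w_G(A)$ is the total proportion of the components that use exactly the covariates in $A$. It does not change when components are relabeled or duplicated.

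**Definition 2.** The *selection distance* $d(G,G')$ is the minimum of $E|A\triangle A'|$ over all couplings of $A\sim w_G$ and $A'\sim w_{G'}$.

Thus $d(\hat G,G_0)$ is the average number of wrongly included or excluded covariates per member of the population, under the best matching. It is a metric on share distributions. It dominates both their total variation distance and $\sum_j|\hat G(\beta_j\ne0)-G_0(\beta_j\ne0)|$.

We consider two classes of true distributions:

- $\mathcal F(K,b)$, for $0<b\le B$, consists of the members of $\mathcal G_K$ whose nonzero coefficients are at least $b$ in absolute value. These have at most $KB/b$ relevant covariates.
- $\mathcal D(s,M)$ consists of the distributions with at most $s$ relevant covariates such that $G(0<|\beta_j|\le t)\le Mt$ for all $j$ and $t>0$. This class contains spike-and-slab distributions with bounded slab densities.

## 3. THE METHOD

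The penalized log-likelihood of Khalili and Chen (2007), with a common tuning parameter $\gamma=\gamma_n$, can be written as

$$\tilde l_n(G)=\sum_{i=1}^n\log f_G(y_i\mid x_i)-\gamma^2\int\sum_{j=1}^P\varrho\Big(\frac{\sqrt n\,|\beta_j|}{\gamma}\Big)\,dG(\beta).\tag{1}$$

We impose the following condition on the penalty.

$P_0$. The function $\varrho$ is concave, nondecreasing, and continuously differentiable on $[0,\infty)$. Moreover, $\varrho(0)=0$, and $\varrho(u)=1$ for $u\ge a$, where $a>0$ is fixed.

The HARD penalty has $\varrho(u)=1-(1-u)_+^2$. The SCAD penalty of Fan and Li (2001) satisfies $P_0$ after $\gamma$ is multiplied by a constant. The LASSO penalty does not.

Choose a working order $\bar K\le\infty$ such that $G_0\in\mathcal G_{\bar K}$, and let $\hat G$ be any maximizer of (1) over $\mathcal G_{\bar K}$. A maximizer exists by compactness. For finite $\bar K$ this is the usual estimator with a possibly overstated order. For $\bar K=\infty$ no knowledge of the order is needed, and (1) is concave in $G$. Because (1) depends on $G$ through $n+1$ integrals, some maximizer has at most $n+2$ support points.

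Write

$$\lambda=\gamma^2/n,\qquad \nu=\{(\log 2P)/n\}^{1/2},\qquad D_G(\beta)=\frac1n\sum_{i=1}^n\frac{f_\beta(y_i\mid x_i)}{f_G(y_i\mid x_i)}.$$

Every support point $\beta$ of $\hat G$ satisfies

$$\sqrt\lambda\,\varrho'(|\beta_j|/\sqrt\lambda)\le|\partial_jD_{\hat G}(\beta)|\qquad\text{whenever }\beta_j\ne0.\tag{2}$$

For finite $\bar K$, this follows by moving one coefficient toward 0, which stays inside $\Theta$. The mixing proportion multiplies the derivatives of both terms in (1), and it cancels. For $\bar K=\infty$, differentiating toward point masses shows that the support points maximize $D_{\hat G}(\beta)-\lambda\sum_j\varrho(|\beta_j|/\sqrt\lambda)$, and the same move gives (2).

The upper bounds below use only (2) and $\tilde l_n(\hat G)\ge\tilde l_n(G_0)$.

## 4. ASYMPTOTIC PROPERTIES

The dimension $P$, the distribution of $x$, and $G_0$ may all depend on $n$. The $O_p$ bounds are therefore uniform over the stated classes, with $B$, $s$, $K$, $b$, and $M$ fixed. Conditions $A_1$ and $A_2$ in the Appendix require a lower bound on the conditional density of each covariate given the others, and on the eigenvalues of $E(xx^\tau)$. No irrepresentable condition is needed.

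The basic range for the tuning parameter is

$$n^{1/6}(\log 2P)^{1/3}\ll\gamma\ll n^{1/2},\tag{3}$$

that is, $\nu^{4/3}\ll\lambda\ll1$. The amount of mass near, but not at, 0 is measured by

$$\omega(G,t)=\sum_j\int_{\beta_j\ne0}\min(1,t^2/\beta_j^2)\,dG(\beta).$$

**Theorem 1.** Assume $A_1$, $A_2$, $P_0$, and (3), and suppose that $G_0\in\mathcal G_{\bar K}$ has at most $s$ relevant covariates. Let $t_n=\log\log(1/\lambda)/\log(1/\lambda)$. If $\omega(G_0,t_n)\to0$, then

$$d(\hat G,G_0)=O_p\{\omega(G_0,t_n)+\lambda^{1/2}+\nu^{4/3}/\lambda\}.$$

In particular, with $\bar K=\infty$, $d(\hat G,G_0)\to0$ in probability for every fixed distribution of the relevant coefficients.

The last statement requires neither finitely many components nor a minimum signal. Finite mixtures with a minimum signal allow a much faster rate.

**Theorem 2.** Assume $A_1$, $A_2$, and $P_0$. Let $G_0\in\mathcal F(K,b)$ and $K\le\bar K\le\infty$.

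a. Under (3),
$$d(\hat G,G_0)=O_p\Big\{\frac{\gamma^2}{n}+\frac{n(\log 2P)^2}{\gamma^6}\Big\}.$$

b. If $P$ is fixed and $1\ll\gamma\ll n^{1/2}$, then $d(\hat G,G_0)=O_p(\gamma^2/n+\gamma^{-2})$.

Part b shows that in fixed dimension the usual tuning $\gamma\asymp\log n$ still recovers the shares, however much the order is overstated. The next result bounds the accuracy of all methods.

**Theorem 3.** Let $x$ have any distribution on $[-1,1]^P$, and suppose that $\log P=o(n)$. There is a constant $c>0$ such that, for large $n$ and every estimator $\tilde G$:

a. $\sup_{G_0\in\mathcal F(2,b)}\Pr\{d(\tilde G,G_0)\ge c\nu\}\ge1/4$.

b. $\sup_{G_0\in\mathcal D(1,1)}\Pr\{d(\tilde G,G_0)\ge c\log\log n/\log n\}\ge1/4$.

One choice of $\gamma$ attains both bounds.

**Corollary 1.** Assume $A_1$, $A_2$, $P_0$, and $\log P=o(n)$. Let $\bar K=\infty$ and $\gamma\asymp(n\log 2P)^{1/4}$.

a. Over each $\mathcal F(K,b)$, $d(\hat G,G_0)=O_p(\nu)$. This rate is minimax for $K\ge2$.

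b. If $\log P\le n^{1-\delta}$ for some $\delta>0$, then over each $\mathcal D(s,M)$, $d(\hat G,G_0)=O_p(\log\log n/\log n)$. This rate is minimax for $s,M\ge1$.

c. Suppose that $G_0\in\mathcal F(K,b)$ and that every positive share is at least $2\eta_n$, where $\eta_n/\nu\to\infty$. Then, with probability tending to 1, $\{A:w_{\hat G}(A)>\eta_n\}$ is exactly the set of true submodels.

Part c is componentwise selection consistency in a form that does not mention the order. The threshold is applied to the total share of a submodel, not to individual mixing proportions.

## 5. CHOICE OF THE TUNING PARAMETER

For SCAD and HARD, condition $P_1$ of Khalili and Chen (2007) amounts to $\gamma=o(n^{1/4})$, and they suggest $\gamma\asymp\log n$. The tuning in Corollary 1 lies outside that range. The following result shows that in high dimension this is unavoidable.

**Theorem 4.** Assume $P_0$. Let $x$ be uniform on $[-1,1]^P$, with $P\ge n$ and $\log P=o(n)$, and let $\bar K=\infty$.

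a. There is a constant $c>0$ such that, for every sequence $\gamma_n>0$ and all large $n$,
$$\sup_{G_0\in\mathcal F(2,b)}\Pr\Big[d(\hat G,G_0)\ge c\min\Big\{1,\ \frac{\gamma^2}{n}+\frac{n(\log 2P)^2}{\gamma^6}\Big\}\Big]\ge\frac14.$$

b. If (3) fails, then $\hat G$ is inconsistent in $d$ at some fixed $G_0$ with at most two support points.

In this setting, then, (3) is necessary and sufficient for consistency at every fixed $G_0$ with finitely many relevant covariates. The worst-case rate in Theorem 2a is exact throughout (3).

The exponent $1/6$ has a simple informal explanation. Suppose that no covariate is relevant. Spread a mass $\epsilon$ over many one-covariate components with coefficient $t$, using covariates that happen to be correlated with the response. The average log-likelihood gains about $\epsilon t\nu$, and the penalty costs $\epsilon\lambda$. The spurious slopes nearly cancel in the mean, but they inflate the variance by about $\epsilon t^2$, at a cost of $\epsilon^2t^4$. The move pays once $t$ exceeds a multiple of $\lambda/\nu$, and the best mass is then of order $\nu^4/\lambda^3$. This vanishes only when $\lambda\gg\nu^{4/3}$.

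## 6. CONCLUSION

Weighting the penalty by the mixing proportions makes it a linear functional of the mixing distribution. In the normal model studied here, this allows the order to be removed from the variable selection problem. The resulting concave criterion estimates the distribution of submodels, and a single tuning is rate optimal over both $\mathcal F(K,b)$ and $\mathcal D(s,M)$ under the conditions of Corollary 1.

Our results do not cover an intercept, an unknown variance, discrete covariates, or other response families. Khalili et al. (2026) treat more general families in fixed dimension. We have not optimized the dependence of the constants on $B$, $s$, $K$, and $b$. Finally, concavity does not by itself give a fast algorithm, because checking optimality requires a search over $\Theta$.

## APPENDIX: REGULARITY CONDITIONS AND PROOFS

The conditions on the covariates involve a fixed $\kappa>0$.

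$A_1$. The vector $x$ has a density on $[-1,1]^P$, and the conditional density of each $x_j$ given the other coordinates is at least $\kappa$ on $[-1,1]$.

$A_2$. The smallest eigenvalue of $E(xx^\tau)$ is at least $\kappa$.

Let $S$ be a set of at most $s$ indices containing the relevant ones, and let $N$ be its complement. The vectors $\beta_S$ and $\beta_N$ are obtained from $\beta$ by setting the other coordinates to 0. By $A_1$ and the chain rule, the conditional density $\psi$ of $x_S$ given $x_N$ is at least $\min(1,\kappa)^s$.

Write $f_*=f_{G_0}$. Let $\mathbb P$ and $\mathbb P_n$ denote the true and sample means, and let $\|g\|_q$ be the $L_q(\mathbb P)$ norm of a function $g$. Constants $c$ and $C$ may change between appearances. Put

$$v_G=f_G/f_*,\qquad H(G)^2=\mathbb P_n(\sqrt{v_G}-1)^2,\qquad h(G)=H(G)+\nu,$$

and $F(y)=\exp(B|y|+B^2/2)$. For all $G$, we have $F^{-1}\le f_G/\phi\le F$, and hence $F^{-2}\le v_G\le F^2$.

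Let $\mathrm{He}_m$ be the monic Hermite polynomials. Gaussian hypercontractivity gives $(\int\mathrm{He}_m^8\phi)^{1/8}\le7^{m/2}\sqrt{m!}$. By the Cauchy–Schwarz inequality,

$$\|F\,\mathrm{He}_m\|_4\le C^{m+1}\sqrt{m!}.\tag{A.1}$$

Symmetrization and the maximal inequality for sub-Gaussian variables (Boucheron, Lugosi, and Massart 2013) give, for any functions $a_1,\dots,a_R$ bounded by 1,

$$E\max_{i\le R}|(\mathbb P_n-\mathbb P)(a_ig)|\le2\{2\log(2R)/n\}^{1/2}\|g\|_2.\tag{A.2}$$

**Lemma 1.** For $\|g\|_4<\infty$, let $Z_g(\beta)=(\mathbb P_n-\mathbb P)(gf_\beta/f_*)$. There is a random variable $\Xi(g)$, with $E\,\Xi(g)\le C\nu\|g\|_4$, that bounds $|Z_g|$, $|\partial_jZ_g|$, and $|\partial_j^2Z_g|$ on $\Theta$ for all $j$.

*Proof.* We have $f_\beta/\phi=\sum_m(x^\tau\beta)^m\mathrm{He}_m(y)/m!$. Expanding the powers gives

$$Z_g(\beta)=\sum_{m\ge0}\frac1{m!}\sum_{j_1,\dots,j_m}\beta_{j_1}\cdots\beta_{j_m}\,(\mathbb P_n-\mathbb P)\big(x_{j_1}\cdots x_{j_m}\,g\,\mathrm{He}_m\,\phi/f_*\big).\tag{A.3}$$

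Let $M_m(g)$ be the largest absolute value of the last factor over the $P^m$ index choices. By (A.1) and (A.2),

$$E\,M_m(g)\le C^{m+1}\sqrt{m!}\,\nu\|g\|_4.\tag{A.4}$$

Since $\|\beta\|_1\le B$, we may take $\Xi(g)=\sum_m(m+1)^2B^mM_m(g)/m!$. ∎

For $g=1$ we write $Z$, $\Xi$, and $M_m$. Because $\mathbb P(f_\beta/f_*)=1$ and $\log v\le(v-1)-(\sqrt v-1)^2$,

$$\mathbb P_n\log v_G\le\int Z\,d(G-G_0)-H(G)^2.\tag{A.5}$$

For $m\ge1$, let $\Delta_m(G)$ be the maximum of $|\int\beta^\alpha\,d(G-G_0)|$ over multi-indices $\alpha$ of degree $m$ supported on $S$. Also let $R(G)=|\int Z(\beta_S)\,d(G-G_0)|$.

**Lemma 2.** Under $A_1$ and $A_2$, the following bounds hold simultaneously for all $G\in\mathcal G_\infty$, with $h=h(G)$.

a. $\Delta_m(G)\le O_p(1)\,C^m\sqrt{m!}\,h$, simultaneously for all $m$.

b. $\int\|\beta_N\|_2^2\,dG\le O_p(1)\,h$.

c. $\max_j\sup_\beta|\partial_jD_G(\beta)|\le O_p(1)\,h$.

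d. $R(G)\le O_p(\nu)\,h^{1/2}$. If $G_0\in\mathcal G_K$ with $K$ fixed, then $R(G)\le O_p(\nu)\,h$.

*Proof.* Write $E_\beta g=\mathbb P(gf_\beta/f_*)$ for the mean of $g$ under the single regression $\beta$. Then

$$\int E_\beta g\,d(G-G_0)=\mathbb P_n\{g(v_G-1)\}-\int Z_g\,d(G-G_0).$$

Since $|v_G-1|\le2F|\sqrt{v_G}-1|$, it follows that

$$\Big|\int E_\beta g\,d(G-G_0)\Big|\le\xi(g)\,h,\qquad \xi(g)=2(\mathbb P_ng^2F^2)^{1/2}+2\,\Xi(g)/\nu,\tag{A.6}$$

where $E\,\xi(g)\le C\|g\|_4$.

To prove part a, let $L_k$ be the Legendre polynomial of degree $k$, scaled so that $\int_{-1}^1u^kL_k(u)\,du=1$. It is orthogonal to lower powers. The standard Legendre polynomial is bounded by 1 and has $k$th moment $2^{k+1}(k!)^2/(2k+1)!\ge6^{-k}$, so $|L_k|\le6^k$. For $|\alpha|=m$, put

$$g_\alpha=\binom m\alpha^{-1}\frac{\mathrm{He}_m(y)}{\psi(x_S\mid x_N)}\prod_{j\in S}L_{\alpha_j}(x_j).$$

Under $f_\beta$, the conditional mean of $\mathrm{He}_m(y)$ is $(x^\tau\beta)^m$. On integrating over $x_S$, only the monomial $x^\alpha$ survives. Thus $E_\beta g_\alpha=\beta^\alpha$.

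There are at most $s^m$ such indices, so $E\sum_{|\alpha|=m}\xi(g_\alpha)\le C^{m+1}\sqrt{m!}$. Divide by $(2C)^m\sqrt{m!}$, sum over $m$, and apply Markov's inequality. With (A.6), this proves part a. The same argument applied to (A.4) gives $M_m\le O_p(\nu)C^m\sqrt{m!}$ simultaneously in $m$.

To prove part b, let $q(u)=(9-15u^2)/8$. Its integrals against $1$, $u$, and $u^2$ over $[-1,1]$ are $1$, $0$, and $0$. For $g=(y^2-1)\prod_{j\in S}q(x_j)/\psi$, we get

$$E_\beta g=E(x^\tau\beta_N)^2\ge\kappa\|\beta_N\|_2^2.$$

This mean vanishes on the support of $G_0$, so (A.6) applies.

To prove part c, write

$$\partial_jD_G(\beta)=\partial_jZ(\beta)+\mathbb P_n\{(\partial_jf_\beta/f_*)(v_G^{-1}-1)\}.$$

We have $|\partial_jf_\beta|/f_*\le(|y|+B)F^2$ and $|v_G^{-1}-1|\le2F^2|\sqrt{v_G}-1|$. Now apply Lemma 1 and the Cauchy–Schwarz inequality.

To prove part d, note from (A.3) that

$$R(G)\le\sum_{m\ge1}s^mM_m\Delta_m/m!\le O_p(\nu)\sum_{m\ge1}C^m\Delta_m/\sqrt{m!}.\tag{A.7}$$

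The geometric mean of the bound in part a and the trivial bound $2B^m$ gives $\Delta_m\le O_p(1)C^m(m!)^{1/4}h^{1/2}$. The series then converges, which proves the first claim.

Now let $G_0$ have support points $\beta_1,\dots,\beta_K$, repeated if necessary. For $j\in S$, put $W_j(t)=\prod_k(t-\beta_{kj})^2$. Let $r_{jl}$ be the polynomial of degree below $2K$ that interpolates $t^l$ at the zeros of $W_j$, counted with multiplicity. All divided differences of $t^l$ on $[-B,B]$ are at most $(2B)^l$ in absolute value. By Newton's formula, the coefficients of $r_{jl}$ are bounded by $C(2B)^l$, and $|t^l-r_{jl}(t)|\le(2B)^lW_j(t)$. Telescoping the product gives

$$\Big|\beta^\alpha-\prod_{j\in S}r_{j\alpha_j}(\beta_j)\Big|\le C(2B)^{|\alpha|}\sum_{j\in S}W_j(\beta_j).$$

The right side vanishes under $G_0$, and $\int W_j\,dG=\int W_j\,d(G-G_0)$. Therefore

$$\Delta_m\le C(2B)^m\max_{l\le2Ks}\Delta_l\le O_p(1)(2B)^mh.$$

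Substituting in (A.7) completes the proof. ∎

The next lemma converts polynomial majorants of the indicator $I(t=0)$ into bounds on the selection distance. Let $S$ be nonempty. For $j\in S$, let $u_j$ be a polynomial with $u_j(0)=1$ and $0\le u_j\le C$ on $[-B,B]$. Suppose that its degree is at most $D$ and that its absolute coefficients sum to at most $U$. Put $u_A(\beta)=\prod_{j\in A}u_j(\beta_j)$ for $A\subset S$, and

$$Q=C^{D+1}U^s\sqrt{(sD)!}$$

with $C$ sufficiently large. Then each $u_j$ is $Q$-Lipschitz on $[-B,B]$, and Lemma 2a gives

$$\max_{A\subset S}\Big|\int u_A\,d(G-G_0)\Big|\le O_p(Q)\,h(G).\tag{A.8}$$

Define

$$e(G)=\int\Big\{\sum_{j\in S}u_j(\beta_j)I(\beta_j\ne0)+\sum_{j\in N}I(\beta_j\ne0)\Big\}\,dG.$$

**Lemma 3.** Assume $A_1$, $A_2$, $P_0$, and $G_0\in\mathcal G_{\bar K}$. Let

$$r=e(G_0)+\lambda Q^2+\frac{\nu^2}{\lambda}+\frac{\nu^4}{\lambda^3}+\frac{\nu^{4/3}}{\lambda}.$$

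The fourth term may be omitted if $N$ is empty, and the fifth if $G_0\in\mathcal G_K$ with $K$ fixed. If $r\to0$, then $d(\hat G,G_0)=O_p(r)$.

*Proof.* Write $\varrho_\lambda(t)=\varrho(|t|/\sqrt\lambda)$ and $h=h(\hat G)$. Condition $P_0$ implies that

$$\varrho(u)\ge\min(1,u/a),\qquad 1-\varrho(u)\le a\varrho'(u).\tag{A.9}$$

For large $n$ we have $aQ\sqrt\lambda\le1/2$. Put $k_j(t)=\varrho_\lambda(t)-1+u_j(t)$. If $|t|\ge a\sqrt\lambda$, then $k_j(t)=u_j(t)$. Otherwise, $\varrho_\lambda(t)\ge Q|t|\ge1-u_j(t)$ and $u_j(t)\ge1/2$. In either case,

$$0\le k_j(t)\le u_j(t)I(t\ne0),\qquad\text{and}\qquad k_j(t)\ge u_j(t)/2\ \text{ if }\ \varrho_\lambda(t)\ge3/4.\tag{A.10}$$

Let

$$\tilde e(G)=\int\Big\{\sum_{j\in S}k_j(\beta_j)+\sum_{j\in N}\varrho_\lambda(\beta_j)\Big\}\,dG.$$

Then $0\le\tilde e\le e$, and the integral in (1) equals $|S|-\sum_{j\in S}\int u_j\,dG+\tilde e(G)$.

We first bound $h$ and $\tilde e(\hat G)$. By Lemma 1, $|Z(\beta)-Z(\beta_S)|\le\Xi\|\beta_N\|_1$. Combining this with $\tilde l_n(\hat G)\ge\tilde l_n(G_0)$, (A.5), and (A.8) gives

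$$H(\hat G)^2+\lambda\tilde e(\hat G)\le\lambda e(G_0)+O_p(\lambda Q)h+R(\hat G)+\Xi\int\|\beta_N\|_1\,d\hat G.\tag{A.11}$$

Since $\nu^2/\lambda\to0$, we have $\Xi\le\sqrt\lambda/(2a)$ with probability tending to 1. On this event,

$$\Xi|t|\le\frac\lambda2\varrho_\lambda(t)+\frac{\Xi^2t^2}{2\lambda}\qquad\text{for all }t.$$

For $|t|<a\sqrt\lambda$ this follows from (A.9), and otherwise from the arithmetic–geometric mean inequality. By Lemma 2b, the last term of (A.11) is therefore at most $\lambda\tilde e(\hat G)/2+O_p(\nu^2/\lambda)h$. It is absent if $N$ is empty.

Now use $H(\hat G)^2\ge h^2/2-\nu^2$, Lemma 2d, and Young's inequality. In particular, $O_p(\nu)h^{1/2}\le h^2/8+O_p(\nu^{4/3})$. We obtain

$$h^2+\lambda\tilde e(\hat G)=O_p(\lambda r).\tag{A.12}$$

Next we pass from the penalty to exact zeros. By (A.12), $h=o_p(\sqrt\lambda)$. By (2), (A.9), and Lemma 2c, every nonzero coefficient of every support point of $\hat G$ satisfies

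$$1-\varrho_\lambda(\beta_j)\le O_p(h/\sqrt\lambda)=o_p(1),$$

uniformly. Thus (A.10) gives $e(\hat G)\le2\tilde e(\hat G)$ with probability tending to 1, and so $e(\hat G)=O_p(r)$.

Finally, for $A\subset S$ let $z_A(G)=G(\beta_j=0\text{ for all }j\in A)$. Because $u_j(t)-I(t=0)=u_j(t)I(t\ne0)$, telescoping gives $|z_A(G)-\int u_A\,dG|\le Ce(G)$. Hence

$$|z_A(\hat G)-z_A(G_0)|\le Ce(\hat G)+Ce(G_0)+O_p(Qh)=O_p(r),$$

since $Qh=O_p\{(\lambda Q^2r)^{1/2}\}$. By inclusion–exclusion, the distributions of the submodel intersected with $S$ differ by $O_p(r)$ in total variation. An optimal coupling makes at most $s$ times this many errors in $S$ on average. It makes at most $e(\hat G)$ errors in $N$ on average. ∎

### Proof of Theorem 1

Let $\mathcal T_k$ be the Chebyshev polynomial of odd degree $k$, and take

$$u_j(t)=\{B\,\mathcal T_k(t/B)/(kt)\}^2.$$

For $t=B\sin\theta$ this equals $\{\sin k\theta/(k\sin\theta)\}^2$. Thus $u_j(0)=1$ and $0\le u_j(t)\le\min\{1,B^2/(kt)^2\}$.

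The degree is below $2k$ and $U\le6^k$, so $Q\le(Ck)^{Ck}$. Take $k\sim c/t_n$, with $c$ so small that $Q^2\le\lambda^{-1/2}$ for large $n$. Then $e(G_0)\le C\omega(G_0,t_n)$ and $\lambda Q^2\le\lambda^{1/2}$. Under (3), the last three terms of $r$ are $O(\nu^{4/3}/\lambda)$. Lemma 3 gives the bound.

For fixed $G_0$, $\omega(G_0,t_n)\to0$ by dominated convergence. This completes the proof.

### Proof of Theorem 2

Take

$$u_j(t)=\prod_{k:\,\beta_{kj}\ne0}(1-t/\beta_{kj})^2,$$

where an empty product equals 1. Then $e(G_0)=0$. The degrees and coefficients are bounded in terms of $K$ and $b$, so $Q=O(1)$.

For part a, note that $\nu^2/\lambda\le\lambda+\nu^4/\lambda^3$. Lemma 3 gives $d(\hat G,G_0)=O_p(\lambda+\nu^4/\lambda^3)$, which is the stated bound.

For part b, take $S=\{1,\dots,P\}$. Then $r\asymp\lambda+\nu^2/\lambda\asymp\gamma^2/n+\gamma^{-2}$. This completes the proof.

### Proof of Theorem 3

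We use Fano's inequality and the two-point method (Tsybakov 2009). Let $\mathbf e_j$ be the $j$th unit vector and $\delta_\beta$ the point mass at $\beta$.

To prove part a, let $G_j=(1-\epsilon)\delta_0+\epsilon\delta_{b\mathbf e_j}$. The distributions $\delta_0,G_1,\dots,G_P$ are at mutual distance at least $\epsilon$. The Kullback–Leibler divergence of $f_{G_j}$ from $\phi$ is at most the chi-squared divergence, which is at most $\epsilon^2e^{b^2}$. Take $\epsilon=c\nu$ with $c$ small. If $P$ exceeds a suitable constant, apply Fano's inequality to $G_1,\dots,G_P$. Otherwise, compare $\delta_0$ with $G_1$.

To prove part b, let only the first coefficient be nonzero, and let it equal $B\sin(\pi V)$, where $\pi=3.14\ldots$. Under $G$, let $V$ be uniform on $(-1/2,1/2)$. Under $G'$, let $V$ be uniform on $\{i/k:|i|<k/2\}$, with $k$ odd.

In both cases $\Pr(0<|V|\le u)\le2u$. Since $|\sin\pi V|\ge2|V|$, both distributions belong to $\mathcal D(1,1)$. Also $d(G,G')=1/k$.

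The distribution $G'$ is the Gauss–Chebyshev quadrature rule for $G$, so their moments agree up to order $2k-1$. By Hermite orthogonality, for every $x$,

$$\int|f_G-f_{G'}|\,dy\le\Big(\sum_{m\ge2k}4B^{2m}/m!\Big)^{1/2}.$$

This is $o(1/n)$ when $k\sim C\log n/\log\log n$ with $C$ large. The total variation distance between the two sample distributions then tends to 0. This completes the proof.

### Proof of Corollary 1

Here $\lambda\asymp\nu\to0$, so (3) holds. Part a follows from Theorems 2a and 3a.

On $\mathcal D(s,M)$,

$$\omega(G_0,t)\le s\int_0^1Mtu^{-1/2}\,du=2sMt.$$

Under the condition of part b, $\log(1/\lambda)\asymp\log n$, and the other two terms in Theorem 1 are polynomially small. This and Theorem 3b give part b.

Part c follows from part a and $\max_A|w_{\hat G}(A)-w_{G_0}(A)|\le d(\hat G,G_0)$.

### Proof of Theorem 4

Let $\ell=\tilde l_n/n$. We distinguish three cases, with constants $c_0\le1\le C_0$ chosen below.

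*Case 1: $\lambda\ge C_0\nu$.* Put $\bar\lambda=\min(\lambda,1)$, and let $G_0=(1-\epsilon)\delta_0+\epsilon\delta_{b\mathbf e_1}$. By (A.9),

$$\lambda\sum_j\varrho_\lambda(\beta_j)\ge c\bar\lambda\|\beta\|_1\qquad\text{on }\Theta.$$

Apply Lemma 1 with $g=f_*/\phi\le F$, for which $Z_g(0)=0$. This gives

$$\mathbb P_n(f_\beta/\phi-1)=Z_g(\beta)+\epsilon E\{\exp(bx_1x^\tau\beta)-1\}\le\{\Xi(g)+C\epsilon\}\|\beta\|_1.$$

Since $\log v\le v-1$,

$$\ell(G)-\ell(\delta_0)\le\{\Xi(g)+C\epsilon-c\bar\lambda\}\int\|\beta\|_1\,dG.$$

Take $C_0$ large and any $\epsilon\le c'\bar\lambda$, with $c'$ small. For large $n$, the factor in braces is negative with probability at least $1/2$. On this event $\hat G=\delta_0$, and $d(\hat G,G_0)=\epsilon$.

*Case 2: $\lambda\le c_0\nu$.* Let $G_0=\delta_0$, so that $y$ is standard normal and independent of $x$. Then $T=d(\hat G,G_0)$ is the mean number of nonzero coefficients under $\hat G$.

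We first find many covariates that are spuriously correlated with the response. Split the sample into $k=\lfloor(\log P)/5\rfloor$ blocks, each of size at most $\lceil n/k\rceil$, and condition on the responses. Within a block, $\sum_ix_{ij}y_i$ is symmetric and has kurtosis at most 3. By the Paley–Zygmund inequality, it is at least $(\sum_iy_i^2/12)^{1/2}$ with probability at least $3/32$. This happens in all blocks with probability at least $(3/32)^k\ge P^{-1/2}$, and then

$$\mathbb P_n(x_jy)\ge\mathbb P_n|y|\,/\,(12\lceil n/k\rceil)^{1/2}.$$

These events are conditionally independent over $j$, and $P^{1/2}\ge n^{1/2}\gg\nu^{-2/3}$. Hence, for some $c_1>0$ and with probability tending to 1, there is a set $J$ of $\lceil\nu^{-2/3}\rceil$ indices with $\mathbb P_n(x_jy)\ge c_1\nu$.

Let $\bar x$ be the average of $x_j$ over $J$. By (A.2),

$$\mathbb P_n(\bar xy)^2\le\mathbb P_ny^2/|J|+\max_{i\ne j}|\mathbb P_n(x_ix_jy^2)|=O_p(\nu^{2/3}).$$

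From now on we work on an event of probability at least $1/2$ on which $J$ exists and all $O_p$ bounds used below hold with fixed constants. These constants do not depend on $\lambda$ or $c_0$.

For $t\le1$ and $\epsilon\le1/2$, consider

$$G^*=(1-\epsilon)\delta_0+\frac\epsilon{|J|}\sum_{j\in J}\delta_{t\mathbf e_j},\qquad v=v_{G^*}.$$

Since $v\ge1/2$, we have $\log v\ge(v-1)-2(v-1)^2$. By Lemma 1, $Z(t\mathbf e_j)\ge c_1\nu t-C\nu t^2$ for $j\in J$. By Taylor's theorem, $|v-1-\epsilon t\bar xy|\le C\epsilon t^2(1+y^2)e^{|y|}$. Therefore

$$\ell(G^*)-\ell(\delta_0)\ge\epsilon(c_1\nu t-C\nu t^2-\lambda)-C\epsilon^2t^2(t^2+\nu^{2/3}).$$

Choose

$$t=\max(1,4/c_1)\max(\lambda/\nu,\ \nu^{1/3}).$$

For small $c_0$ and large $n$, $t$ is smaller than any prescribed constant. The right side is then at least $c_1\epsilon\nu t/2-2C\epsilon^2t^4$. Take $\epsilon=c_2\nu/t^3$ with $c_2=\min\{1/2,c_1/(8C)\}$, which is at most $1/2$ because $t^3\ge\nu$. We get

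$$\ell(\hat G)-\ell(\delta_0)\ge\ell(G^*)-\ell(\delta_0)\ge c_3\nu^2/t^2,\qquad c_3=c_1c_2/4.\tag{A.13}$$

In the other direction, the Cauchy–Schwarz inequality and Lemma 2b with $S$ empty give $\int\|\beta\|_1\,d\hat G\le C(Th)^{1/2}$, where $h=h(\hat G)$. By (A.5), Lemma 1, and $Z(0)=0$,

$$\ell(\hat G)-\ell(\delta_0)\le C\nu(Th)^{1/2}-h^2/2+\nu^2\le C\nu^{4/3}T^{2/3}+\nu^2.$$

Decrease $c_0$ so that $c_3/t^2\ge2$. Comparison with (A.13) yields

$$T\ge c\nu/t^3\ge c\min(1,\nu^4/\lambda^3).$$

*Case 3: $c_0\nu<\lambda<C_0\nu$.* Here $\lambda+\nu^4/\lambda^3\asymp\nu$, and Theorem 3a applies.

In Case 1, $\lambda$ is the larger of the two terms in the rate, and in Case 2, $\nu^4/\lambda^3$ is. Taking $\epsilon=c'\bar\lambda$ in Case 1 therefore proves part a.

To prove part b, suppose first that $\lambda$ stays away from 0 along a subsequence. Then Case 1 applies with a fixed $\epsilon>0$. Otherwise, failure of (3) means that $\lambda=O(\nu^{4/3})$ along a subsequence, and Case 2 gives inconsistency at $\delta_0$. This completes the proof.
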